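# THE HARDEST CONCEPT CLASSES FOR A QUANTUM LEARNER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hunziker, Meyer, Park, Pommersheim and Rothstein suggested that no concept class is harder for a quantum learner than Grover's class of the same size. This is known up to a constant factor, for bounded error. We prove it up to an additive constant, even when no error is allowed: every class of $N$ Boolean concepts can be learned with certainty from $\frac{\pi}{4}\sqrt N+O(1)$ membership queries. For each fixed success probability $p$, the largest sample complexity among such classes is $\frac12\arcsin(\sqrt p)\sqrt N+O_p(1)$. We also determine which classes come within $O(1)$ queries of this maximum. The bounds count queries only, and our additive constant is very large.

*Key Words:* quantum algorithms, exact learning, oracle identification, catalysis.

## 1. Introduction

Unstructured search is one of the few problems whose quantum query complexity is known precisely. Grover's algorithm [1] finds one marked item among $N$ with about $\frac\pi4\sqrt N$ queries, it can be made to succeed with certainty [2], and it cannot be improved [3,4]. It is natural to expect that any other way of hiding one of $N$ possibilities in a Boolean oracle leads to an easier problem. In this paper we determine how nearly this is true.

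The question belongs to learning theory. A *concept* is a function $c:X\to\mathbb Z_2$ on a finite set, and a *concept class* $\mathcal C$ is a set of $N$ distinct concepts. The learner knows $\mathcal C$ and must identify a target $c\in\mathcal C$ by querying a *membership oracle*, which evaluates $c$. The number of queries is the *sample complexity*. Grover's problem is the class $\mathcal G_N$ of the $N$ delta functions on an $N$-element set.

Hunziker, Meyer, Park, Pommersheim and Rothstein [5] conjectured that $O(\sqrt N)$ quantum membership queries suffice for every class. Their reason was that search problems with the least structure should be the most difficult problems of their size. Ambainis, Iwama, Kawachi, Masuda, Putra and Yamashita [6] proved the $O(\sqrt N)$ bound. Kothari [7] gave another proof and, improving on Atıcı and Servedio [8], settled the second conjecture of [5] as well. These results allow bounded error and lose a constant factor, so they leave open whether some class is substantially harder than $\mathcal G_N$. Leading constants are known for particular classes, most recently for ordered search [9]. As far as we know, the constant for the worst class has not been determined at any success probability.

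There is a real obstacle. A concept that marks several points makes Grover's algorithm rotate too quickly. With four marked points, for example, the state is nearly back at its starting point, up to sign, when the algorithm stops. A class may mix delta functions with concepts of many other weights, and the usual remedies for an unknown number of marked points [10] cost a constant factor. Moreover, finding a marked point need not identify the concept.

We show that all of this costs only a bounded number of queries. Let $Q_p(\mathcal C)$ be the sample complexity of learning every target with probability at least $p$. Call a class *unstructured* if at each point of $X$ all its members agree, with at most one exception. Let $g$ be the size of the largest unstructured subclass of $\mathcal C$. Our main result, Theorem 6.3, is that for $0<p\le1$,

$$
\frac{\arcsin\sqrt p}{2}\sqrt g-1\;\le\;Q_p(\mathcal C)\;\le\;\frac{\arcsin\sqrt p}{2}\sqrt{\frac{3N+g}{4}}+K_p, \tag{1.1}
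$$

where $K_p$ depends only on $p$. The left inequality follows from the known lower bound for search, and the right one is new.

In §2 we describe learning algorithms by their Gram matrices. In §3 we show that a part of the state in which the target is already known can act as a catalyst, identifying the target in another, smaller, part with one query. In §4 we reduce to classes in which every query is very unbalanced. For these classes the catalyst lets us interrupt Grover's algorithm and alter the amplitudes of the troublesome concepts alone, as we explain in §5. In §6 we show that boundedly many interruptions suffice, and prove (1.1). In §7 we identify the hardest classes, show that the additive constant cannot be dropped, and treat classes with group symmetry. We close in §8 with two conjectures.

## 2. Learning algorithms and Gram matrices

The membership oracle acts by $U_c|x,b\rangle=|x,b+c(x)\rangle$. An algorithm may use any finite workspace and any unitary transformations independent of $c$. We count queries in the worst case. Throughout, $p\in(0,1]$ is fixed and

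$$\alpha=\arcsin\sqrt p .$$

We use two known facts about search.

**Exact Search** ([2], §2.1). *Suppose exactly $r\ge1$ of $k$ items are marked, with $r$ known. Then a marked item can be found with certainty using $\lceil \pi/(4\arcsin\sqrt{r/k})-\frac12\rceil$ queries. This number is at most $\frac\pi4\sqrt{k/r}+\frac12$.*

**Optimality of Search** ([3,4]). *If $T$ queries suffice to learn $\mathcal G_n$ with probability at least $p$, then $(2T+1)\arcsin(1/\sqrt n)\ge\alpha$.*

**Proposition 2.1.** $Q_p(\mathcal C)\ge\frac\alpha2\sqrt g-1$.

*Proof.* We may assume $g\ge2$. Let $c_1,\dots,c_g$ be an unstructured subclass. For each $x$, the function $a\mapsto c_a(x)$ is a constant, or a constant plus a delta function. Hence one query to $\delta_a\in\mathcal G_g$ simulates a query to $c_a$. Since $\arcsin(1/\sqrt g)\le1/\sqrt{g-1}$, we get $Q_p(\mathcal C)\ge\frac\alpha2\sqrt{g-1}-\frac12\ge\frac\alpha2\sqrt g-1$. ∎

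For the upper bound we follow Barnum, Saks and Szegedy [11] and record only the inner products among the states belonging to different targets. Two families of vectors with the same Gram matrix differ by an isometry of their spans, and applying this isometry costs no queries.

**Definition.** Let $G,G'$ be real positive semi-definite matrices indexed by $\mathcal C$. Write $G\xrightarrow{q}G'$ if there are families $|\psi_c\rangle$ and $|\psi'_c\rangle$ with these Gram matrices, and a $q$-query circuit that, for every $c$, takes $|\psi_c\rangle$ to $|\psi'_c\rangle$ when the oracle is $U_c$. The vectors need not be normalized.

An algorithm starts at the all-ones matrix $J$. A diagonal Gram matrix represents states in which the target is known. We write $[G]_W$ for the matrix obtained from $G$ by replacing its diagonal with the vector $W$.

**Proposition 2.2.** *Arrows have the following properties.*

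(a) *They preserve the diagonal, and they can be composed, reversed, and lengthened.*

(b) *If $G_i\xrightarrow qG_i'$ and $\lambda_i\ge0$, then $\sum\lambda_iG_i\xrightarrow q\sum\lambda_iG'_i$. In particular, any positive semi-definite matrix can be added to both sides of an arrow.*

(c) *If $G\xrightarrow qG'$ and $P$ is positive semi-definite, then $P\circ G\xrightarrow qP\circ G'$, where $\circ$ is the entrywise product.*

(d) *If $u,v\in\mathbb R^{\mathcal C}$ are supported on $\{c\mid c(x)=0\}$ and $\{c\mid c(x)=1\}$, respectively, then*

$$(u+v)(u+v)^{\mathsf T}\xrightarrow1(u-v)(u-v)^{\mathsf T},\qquad (u+v)(u+v)^{\mathsf T}\xrightarrow1uu^{\mathsf T}+vv^{\mathsf T}.$$

(e) *If $v$ has at most $m$ nonzero entries, then $vv^{\mathsf T}\xrightarrow m\operatorname{diag}(v_c^2)$.*

*Proof.* For (a), circuits preserve norms, $U_c^{-1}=U_c$, and a query does nothing when the response qubit is $|+\rangle$. For (b), run the circuits in the direct sum of their workspaces, so that one query serves them all. For (c), tensor the states with an untouched family whose Gram matrix is $P$. For (d), apply $U_c$ to $(u_c+v_c)|x\rangle|-\rangle$ or to $(u_c+v_c)|x\rangle|0\rangle$. Finally, (e) follows by repeating the second part of (d), since any two concepts differ somewhere. ∎

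## 3. Catalyzed identification

The $m$ queries in Proposition 2.2(e) can be replaced by a single query if a large enough diagonal matrix is also present. This matrix is returned unchanged. It will be essential that one concept can be excused from contributing to it.

**Proposition 3.1.** *Let $S'\subset S\subset\mathcal C$ with $|S\setminus S'|\le1$. Let $M_c>0$, for $c\in S'$, satisfy $\sum_{c\in S'}1/M_c\le1$. Let $v\in\mathbb R^{\mathcal C}$ be supported on $S$. Let $D$ be diagonal, with $D_{cc}=M_cv_c^2$ for $c\in S'$ and $D_{cc}=0$ otherwise. Then*

$$vv^{\mathsf T}+D\xrightarrow1\operatorname{diag}(v_c^2)+D.$$

*Proof.* If $S\setminus S'=\{o\}$, put $M_o=1$. Let $e_c$ denote the standard basis vectors, and let $V=\operatorname{diag}(v_c^2)$. For each unordered pair $\{c,c'\}\subset S$ set

$$r^\pm_{cc'}=\sqrt{M_c/M_{c'}}\;v_ce_c\pm\sqrt{M_{c'}/M_c}\;v_{c'}e_{c'},$$

and let $F^\pm=\frac12\sum r^\pm_{cc'}(r^\pm_{cc'})^{\mathsf T}$, summed over the pairs. Each pair is separated by some query, so Proposition 2.2(b,d) gives $F^+\xrightarrow1F^-$. Expanding,

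$$F^\pm=\Delta\pm\tfrac12(vv^{\mathsf T}-V),$$

where $\Delta$ is diagonal, is supported on $S$, and has entries

$$\Delta_{cc}=\tfrac12M_cv_c^2\sum_{c'\in S\setminus\{c\}}1/M_{c'} .$$

Thus $\Delta_{oo}\le\frac12v_o^2$, and $\Delta_{cc}\le M_cv_c^2$ for $c\in S'$. It follows that $R=\frac12vv^{\mathsf T}+\frac12V+D-\Delta$ is positive semi-definite. Now $F^++R=vv^{\mathsf T}+D$ and $F^-+R=V+D$. ∎

**Remark.** The idea of a catalyst that serves many small pieces of a state in turn is due to Belovs and Yolcu [12], and was developed by Belovs, Jeffery and Yolcu [13]. In their basic construction the catalyst is omitted from the initial state, at the price of a small error. We will have to manufacture ours during the search.

## 4. Irreducible concept classes

Put

$$\nu=\frac{3N+g}4,\qquad f(\mathcal C)=\frac\alpha2\sqrt\nu,\qquad A=\frac6\alpha .$$

We will prove $Q_p\le f+K_p$ by induction on $N$. Passing to a subclass cannot increase $g$. So if $\mathcal C'$ omits at least $Aq\sqrt N$ concepts of $\mathcal C$, then

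$$f(\mathcal C)-f(\mathcal C')\ge\frac\alpha2\cdot\frac{\frac34Aq\sqrt N}{2\sqrt N}\ge q. \tag{4.1}$$

**Definition.** An outcome of a quantum procedure *excludes* $c$ if it has probability zero when the target is $c$. The class $\mathcal C$ is *reducible* if, for some $q\ge1$, there is a $q$-query procedure each of whose outcomes excludes at least $Aq\sqrt N$ concepts. Otherwise it is *irreducible*.

By (4.1), the induction step is immediate for reducible classes. To describe the others we normalize the oracle as in [6], and order the queries greedily, as do Hegedűs [14] and Kothari [7].

Let $S_x=\{c\mid c(x)=1\}$. Adding a fixed function to all the concepts does not affect $Q_p$, $g$ or reducibility, so we assume $|S_x|\le N/2$ for every $x$. Choose $x_1,x_2,\dots,x_h$ successively so that each *block*

$$B_k=S_{x_k}\setminus(B_1\cup\dots\cup B_{k-1})$$

is as large as possible, stopping when no nonempty block is available. The blocks contain every concept except the zero function, if that belongs to $\mathcal C$. Their sizes $m_k=|B_k|$ are nonincreasing, and

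$$|S_x\cap(B_k\cup\dots\cup B_h)|\le m_k\quad\text{for all }x\text{ and }k. \tag{4.2}$$

**Definition.** A concept is *wild* if it lies in a block of size at least 2. Otherwise it is *tame*.

By (4.2), each $S_x$ contains at most one tame concept. So the tame concepts form an unstructured subclass, and there are at most $g$ of them. Furthermore, if $B_k=\{c\}$ then $c(x_j)=\delta_{jk}$. For $j\le k$ this is the definition of $B_k$. For $j>k$ it holds because $S_{x_j}$ already contains the tame member of $B_j$.

**Proposition 4.1.** *If $\mathcal C$ is irreducible, then $m_1<A\sqrt N$, and $m_k\le4A\sqrt N\,k^{-1/4}$ for every $k$.*

*Proof.* Either answer to the query $x_1$ excludes at least $m_1$ concepts, which proves the first claim.

Fix $k$, and let $n_r$ be the number of concepts equal to 1 at exactly $r$ of $x_1,\dots,x_k$. Then

$$\sum_{r\ge1}n_r\ge km_k,\qquad \sum_r rn_r\le km_1 .$$

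At most $km_k/2$ concepts therefore have $r>2m_1/m_k$. Hence some $r\ge1$ has $n_r\ge km_k^2/(4m_1)$.

Run Exact Search on $x_1,\dots,x_k$ for this $r$, and query the point it returns. This takes at most $3\sqrt k$ queries. The answer 0 excludes at least $n_r$ concepts. The answer 1 excludes at least $N/2$, which also exceeds $km_k^2/(4m_1)$, since $km_k\le N$. Irreducibility now gives $km_k^2/(4m_1)<3A\sqrt{kN}$, and so $m_k^2<12A^2N/\sqrt k$. ∎

For a wild concept $c\in B_k$, define

$$M_c=2\sqrt{m_1m_k}.$$

**Corollary 4.2.** *Let $\mathcal C$ be irreducible. Then $1\le M_c\le4A\sqrt N\,k^{-1/8}$ for wild $c\in B_k$. For every $x$, the sum of $1/M_c$ over the wild members of $S_x$ is at most 1.*

*Proof.* The first claim follows from Proposition 4.1. For the second, list the wild members of $S_x$ in order of decreasing block index. If the $i$th lies in $B_k$, then $i\le m_k$ by (4.2). So the sum is at most $\frac1{2\sqrt{m_1}}\sum_{i\le m_1}i^{-1/2}\le1$. ∎

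Thus Proposition 3.1 applies to every $S_x$, and only the wild concepts need a catalyst.

## 5. Interrupting Grover's algorithm

Let $\mathcal C$ be irreducible. Fix an integer $k_0\ge1$, to be specified in §6, and assume that $N$ is large in terms of $p$ and $k_0$. Then $h\ge(N-1)/m_1>k_0$. We will dispose of the first $k_0$ blocks with classical queries, so we work with

$$\mathcal C^*=\mathcal C\setminus(B_1\cup\dots\cup B_{k_0}).$$

Gram matrices are now indexed by $\mathcal C^*$. The quantities $N$, $\nu$, $B_k$ and $M_c$ still refer to $\mathcal C$.

Give $x_j$ the weight $\rho_j=1$ if $m_j=1$, and $\rho_j=\frac32$ otherwise. In the second case $\rho_j\le\frac34m_j$. Since there are at most $g$ singleton blocks, $\sum_j\rho_j\le\nu$. Let

$$T=\Big\lceil\frac\alpha2\sqrt{\nu+2}\Big\rceil\le f(\mathcal C)+2,\qquad\theta=\frac\alpha{2T+1}, \tag{5.1}$$

and define the unit vector

$$|w\rangle=w_0|0\rangle+\sin\theta\sum_{j>k_0}\sqrt{\rho_j}\,|j\rangle .$$

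This is possible, with $w_0^2\ge2\sin^2\theta$, because $(\nu+2)\sin^2\theta\le1$.

Let $\Pi_c$ project onto the span of those $|j\rangle$, $j>k_0$, with $c(x_j)=1$. The index 0 is never marked. Write

$$|w\rangle=\cos\omega_c\,|w_c^0\rangle+\sin\omega_c\,|w_c^1\rangle,$$

where $|w_c^0\rangle$ and $|w^1_c\rangle$ are the normalizations of $(I-\Pi_c)|w\rangle$ and $\Pi_c|w\rangle$. For the zero concept $\omega_c=0$ and the second term is absent.

The *Grover iteration* $(2|w\rangle\langle w|-I)(I-2\Pi_c)$ uses one query. On states of the form

$$|\psi_c\rangle=z_c|w_c^0\rangle+y_c|w_c^1\rangle,\qquad z_c,y_c\in\mathbb R, \tag{5.2}$$

it rotates $(z_c,y_c)$ through the angle $2\omega_c$.

A nonzero tame concept has $\omega_c=\theta$. After $T$ iterations its index is therefore measured with probability $\sin^2\alpha=p$.

For a wild concept, both $\sin\omega_c$ and $\cos\omega_c$ are at least $\sqrt{3/2}\,\sin\theta\ge\sin(\sqrt{3/2}\,\theta)$. Therefore

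$$\varphi_c:=\min\{2\omega_c,\pi-2\omega_c\}\ge\sqrt6\,\theta . \tag{5.3}$$

We next show that four queries can replace the marked amplitude $y_c$ of every wild concept by any value we prescribe, while leaving the tame concepts alone. We call this a *reset*.

**Proposition 5.1.** *Let $G$ and $G'$ be the Gram matrices of two families (5.2), with coordinates $(z_c,y_c)$ and $(z_c,y'_c)$, where $y_c'=y_c$ for tame $c$. Put*

$$W_c=\begin{cases}z_c^2+2M_c\max\{y_c^2,y_c'^{\,2}\}&\text{if $c$ is wild;}\\ z_c^2+y_c^2&\text{if $c$ is tame.}\end{cases} \tag{5.4}$$

*Then $[G]_W\xrightarrow4[G']_W$.*

*Proof.* Define $u_j,v_j\in\mathbb R^{\mathcal C^*}$ by $(u_j)_c=z_c\langle j|w^0_c\rangle$ and $(v_j)_c=y_c\langle j|w_c^1\rangle$. Then $G=\sum_j(u_j+v_j)(u_j+v_j)^{\mathsf T}$. Here $v_0=0$, and for $j\neq0$ the vector $v_j$ is supported on $S_{x_j}$ and $u_j$ is supported off it. One query therefore takes $G$ to $\sum_ju_ju_j^{\mathsf T}+\sum_jv_jv_j^{\mathsf T}$.

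With a second query, apply Proposition 3.1 to all the $v_j$ at once. Since $\sum_j(v_j)_c^2=y_c^2$, the catalysts add up to $M_cy_c^2$ in each wild diagonal entry, and to zero in each tame one. The diagonal matrix $[G]_W-G$ is at least this large. Hence

$$[G]_W\xrightarrow2\Big[\sum_ju_ju_j^{\mathsf T}\Big]_W .$$

The same argument takes $[G']_W$ to the same matrix, because the two families have the same $u_j$. Reverse that arrow and compose. ∎

A reset needs far more weight than a unit vector has. So we divide the state into many *branches*, each of which performs its resets at different times, and let them share one diagonal matrix, the *reservoir*.

Formally, let $b$ range over a finite probability space. Every branch starts from the same family (5.2) of unit vectors, with Gram matrix $G_0$. Branch $b$ follows its own list of Grover iterations, resets and idle queries, filling $q$ query *slots*, and ends with Gram matrix $G^b$.

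**Definition.** The *load* $W_c(b,t)$ is given by (5.4) if slot $t$ is one of the four slots of a reset in branch $b$. Otherwise it is the current value of $z_c^2+y_c^2$ in that branch.

The load of a tame concept is always 1.

**Proposition 5.2.** *If $\mathbb E_bW_c(b,t)\le\overline W_c$ for all $c$ and $t$, then $[G_0]_{\overline W}\xrightarrow q[\mathbb E_bG^b]_{\overline W}$.*

*Proof.* Break each reset into four one-query arrows. In slot $t$, branch $b$ then supplies an arrow $F_{b,t}\xrightarrow1F'_{b,t}$ between matrices with diagonal $W(b,t)$. Average over $b$, and add the same nonnegative diagonal matrix to both sides, to obtain

$$[\mathbb E_bF_{b,t}]_{\overline W}\xrightarrow1[\mathbb E_bF'_{b,t}]_{\overline W}.$$

The matrices $F'_{b,t}$ and $F_{b,t+1}$ agree off the diagonal, so these arrows compose. ∎

Although we use probabilistic language, the branches exist in superposition and are not measured during the search.

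## 6. Catalyzed Search

We want to move the weight of each wild concept into the reservoir. A reset can remove $y_c$, but it cannot touch $z_c$. We therefore use two resets, $d$ iterations apart. The first sets $y_c=z_c\cot2d\omega_c$, so that $d$ iterations later the state is entirely marked. The second removes it.

This borrows weight proportional to $\cot^2d\varphi_c$ for $d$ iterations. So we need a short list of delays $d$ that is inexpensive, on average, for each angle. As in [10], randomness prevents unlucky resonances.

**Proposition 6.1.** *Let $0<\epsilon\le\frac14$, and let $H\ge\epsilon^{-2}$ be an integer. There is a random set $\Gamma\subset\{1,\dots,H\}$, always containing $H$ and of size at most $5+2\epsilon^{-2}$, with the following property. For each $\varphi\in[\frac\pi{2H},\frac\pi2]$ one can choose $d=d(\Gamma,\varphi)\in\Gamma$ so that $\sin d\varphi\ne0$ and*

$$\mathbb E\cot^2d\varphi\le243,\qquad\mathbb E\,[d\cot^2d\varphi]\le243\,\epsilon H .$$

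*Proof.* Let $H_1=\lfloor\epsilon H\rfloor$ and $H_2=\lfloor\epsilon^2H\rfloor$. Let $\Gamma$ consist of 1, $H$, the positive multiples of $H_2$ up to $H$, and three independent uniform elements $d_1,d_2,d_3$ of $\{1,\dots,H_1\}$.

First suppose $\varphi\le1/H_1$. Let $d$ be the largest multiple of $H_2$ not exceeding $\pi/(2\varphi)$. It lies in $\Gamma$, and $0\le\frac\pi2-d\varphi\le H_2/H_1\le2\epsilon$. Thus $\cot^2d\varphi\le16\epsilon^2\le4\epsilon$, and both bounds hold.

Now suppose $\varphi>1/H_1$. Choose $d\in\{1,d_1,d_2,d_3\}$ to maximize the distance $\xi$ from $d\varphi$ to $\pi\mathbb Z$. Then $\xi\ge\varphi$.

Let $\varphi\le\eta\le\pi/2$. At most $H_1\varphi/\pi+2\le3H_1\varphi$ multiples of $\pi$ lie within $\eta$ of the progression $\varphi,2\varphi,\dots,H_1\varphi$. Each is within $\eta$ of at most $2\eta/\varphi+1\le3\eta/\varphi$ of its terms. So each $d_i\varphi$ is within $\eta$ of $\pi\mathbb Z$ with probability at most $9\eta$. It follows that $\Pr[\xi\le\eta]\le(9\eta)^3$, and this bound is trivial for the remaining $\eta>0$. Hence

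$$\mathbb E\cot^2d\varphi\le\mathbb E\,\xi^{-2}\le\int_0^\infty\min\{1,729u^{-3/2}\}\,\mathrm du=243 .$$

The second bound follows because $d\le\epsilon H$. ∎

We can now fix the constants, which depend only on $p$:

$$\beta_*=2^{-20}\sin^2\frac\alpha{130},\qquad\epsilon=\frac{\beta_*}{13000},\qquad L=\lfloor5+2\epsilon^{-2}\rfloor,\qquad\Lambda=\frac{2400}{\alpha^2}.$$

Choose $k_0$ so that every $k>k_0$ satisfies

$$\Lambda k^{-1/4}\le1,\qquad136\cdot2^{416}(\Lambda k^{-1/8})^{17}\le k^{-2},\qquad2000(L+1)\Lambda k^{-1/8}\le\tfrac12\beta_* . \tag{6.1}$$

Put $\ell=\lfloor T/30\rfloor$ and $H=26\ell$. For large $N$ we have $H\ge\epsilon^{-2}$ and $\ell\ge\alpha\sqrt N/100$. By Proposition 4.1 and Corollary 4.2,

$$m_{k_0+1}\le\ell,\qquad M_c/\ell\le\Lambda k^{-1/8}\quad\text{for wild }c\in B_k. \tag{6.2}$$

Since $26\sqrt6>60$, (5.3) also gives, for large $N$,

$$H\varphi_c\ge\alpha\quad\text{for wild }c\in\mathcal C^*. \tag{6.3}$$

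A branch is a triple $b=(\sigma,\tau,\Gamma)$ with independent entries. The set $\Gamma$ comes from Proposition 6.1, and $\tau$ is uniform on $\{1,\dots,\ell\}$. The time $\sigma\in\{1,\dots,\ell\}$ has distribution

$$\mu_s=\Pr[\sigma=s]=s^{16}\Big/\sum_{i=1}^\ell i^{16}.$$

This makes early resets rare, so that the reservoir has time to grow.

If $c$ is wild and $\varphi_c\ge\frac\pi{2H}$, let $d_c=d(\Gamma,\varphi_c)$ and $\lambda_c=\cot2d_c\omega_c$. Call any other wild concept *slow*, and give it $d_c=H$ and $\lambda_c=0$. By (6.3), there are no slow concepts when $p=1$. Every wild concept satisfies

$$\mathbb E\lambda_c^2\le243,\qquad\mathbb E[d_c\lambda_c^2]\le243\,\epsilon H. \tag{6.4}$$

Here is the algorithm for a target in $\mathcal C^*$. Its first three steps are performed coherently.

**Catalyzed Search**

1. Select at most one index $k$, taking each $k>k_0$ with $m_k\ge2$ with probability $k^{-2}$. If an index is selected, query $x_k$.

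2. If the answer is 1, identify the target with $\ell$ further queries. This part of the state is the initial reservoir. Otherwise, prepare $|w\rangle$ and apply $\ell$ Grover iterations.

3. In branch $(\sigma,\tau,\Gamma)$, continue to a total of $T$ iterations, with the following resets:
   - After iteration $\ell+\sigma$, set $y_c=0$ for every wild $c$.
   - After iteration $2\ell+\tau$, set $y_c=\lambda_cz_c$ for every wild $c$.
   - For each $d\in\Gamma$, after iteration $2\ell+\tau+d$, set $y_c=0$ for the wild $c$ with $d_c=d$, and leave the others unchanged.

   Pad the end of each branch with idle queries, so that this step fills $T-\ell+4(L+2)$ slots.

4. Measure. If the state is in the reservoir, output the concept found there. Otherwise an index $j$ is obtained. If $j\ne0$, $B_j$ is a singleton, and a last query at $x_j$ returns 1, output the member of $B_j$. In all other cases output the zero function.

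All the resets fit into the search, since $3\ell+H\le T$. Let $\kappa_c$ be the probability that step 1 returns the answer 1. Then $\kappa_c=0$ for tame $c$, while $\kappa_c\ge k^{-2}$ for wild $c\in B_k$. We must check that the reservoir is never overdrawn.

**Proposition 6.2.** *In step 3, $\mathbb E_bW_c(b,t)\le1+\kappa_c$ for every $c\in\mathcal C^*$ and every slot $t$.*

*Proof.* Only wild concepts need attention. Fix one, say $c\in B_k$, and put

$$y(s)=\sin\big((2\ell+2s+1)\omega_c\big),\qquad\beta(t)=\sum_{s\le t}\mu_sy(s)^2,$$

where $\mu_s=0$ outside $\{1,\dots,\ell\}$. Number the slots of step 3 from 1. In a branch with $\sigma=s$, the first reset occupies slots $s+1,\dots,s+4$, and lowers the squared norm from 1 to $1-y(s)^2$.

*First, consider $t\le\ell+4$.* No second reset has begun, so

$$\mathbb E_bW_c(b,t)\le1-\beta(t-5)+2M_c\sum_{s=t-4}^{t-1}\mu_sy(s)^2 .$$

As $\beta$ is nondecreasing, it suffices to prove that

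$$8M_c\,\mu_sy(s)^2\le\kappa_c+\beta(s-4)\qquad(1\le s\le\ell). \tag{6.5}$$

Suppose $s<2^{26}M_c$. Since $\mu_s\le17s^{16}/\ell^{17}$, the left side is at most $136\cdot2^{416}(M_c/\ell)^{17}$. By (6.1) and (6.2), this is at most $k^{-2}\le\kappa_c$.

Suppose instead that $s\ge2^{26}M_c$. The identity $y(s)=2\cos(2j\omega_c)\,y(s-j)-y(s-2j)$ gives

$$y(s)^2\le5\big(y(s-j)^2+y(s-2j)^2\big).$$

Sum this over the integers $4\le j\le s/4$, of which there are at least $s/8$. Each argument $i$ on the right lies in $[s/2,s-4]$, occurs at most twice, and has $\mu_i\ge2^{-16}\mu_s$. Thus

$$s\,\mu_sy(s)^2\le80\cdot2^{16}\beta(s-4)\le2^{23}\beta(s-4),$$

and (6.5) follows because $8M_c\le2^{-23}s$.

*Next, we show that $\beta(\ell)\ge\beta_*$.* Let $j=\min\{\lfloor\ell/4\rfloor,\lfloor\pi/(2\varphi_c)\rfloor\}$. By (6.3), and since $\lfloor\ell/4\rfloor\ge\ell/5$, we have $\alpha/130\le j\varphi_c\le\pi/2$. The inequality $|\sin(a-a')|\le|\sin a|+|\sin a'|$ then gives

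$$y(s)^2+y(s-j)^2\ge\tfrac12\sin^2j\varphi_c\ge\tfrac12\sin^2\frac\alpha{130}.$$

Sum over the integers $s\in[3\ell/4,\ell]$, of which there are at least $\ell/4$. Each argument $i$ on the left lies in $[\ell/2,\ell]$, occurs at most twice, and has $\mu_i\ge2^{-16}/\ell$. This yields $\beta(\ell)\ge\beta_*$.

*Finally, consider $t\ge\ell+5$.* Every first reset is now complete. During the $d_c$ iterations that follow the second reset, the squared norm is at most $1-y(\sigma)^2+\lambda_c^2$. During all other iterations and idle slots it is at most $1-y(\sigma)^2$. During a reset the load is at most $2M_c(1+\lambda_c^2)$.

Fix $\sigma$ and $\Gamma$. The slots of those $d_c$ iterations lie at fixed offsets from $\tau$. So do the slots, at most $4(L+1)$ in number, of the resets after the first. Since $\tau$ is uniform, $t$ is a slot of the first kind with probability at most $d_c/\ell$, and of the second kind with probability at most $4(L+1)/\ell$. Averaging, and using (6.4),

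$$
\begin{aligned}
\mathbb E_bW_c(b,t)&\le1-\beta(\ell)+\frac{\mathbb E[d_c\lambda_c^2]}\ell+\frac{8(L+1)M_c}\ell\,\mathbb E[1+\lambda_c^2]\\
&\le1-\beta_*+6318\,\epsilon+1952(L+1)\frac{M_c}{\ell}.
\end{aligned}
$$

Each of the last two terms is at most $\beta_*/2$, by the choice of $\epsilon$ and by (6.1) and (6.2). So the average load is at most 1. ∎

**Theorem 6.3.** *For every $p\in(0,1]$ there is a constant $K_p$ with the following property. If $\mathcal C$ is a class of $N$ Boolean concepts whose largest unstructured subclass has size $g$, then, with $\alpha=\arcsin\sqrt p$,*

$$\frac\alpha2\sqrt g-1\le Q_p(\mathcal C)\le\frac\alpha2\sqrt{\frac{3N+g}4}+K_p .$$

*Proof.* The lower bound is Proposition 2.1. For the upper bound, we first verify that Catalyzed Search learns $\mathcal C^*$ with probability at least $p$ when $\mathcal C$ is irreducible and $N$ is large.

Let $\chi_k$ be the indicator vector of $S_{x_k}\cap\mathcal C^*$. By Proposition 2.2(b,d), step 1 is an arrow

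$$J\xrightarrow1P+\sum_kk^{-2}\chi_k\chi_k^{\mathsf T},$$

where $k$ runs over the eligible indices, $P$ is positive semi-definite, and $P_{cc}=1-\kappa_c$. By (4.2) and (6.2), each $\chi_k$ has at most $\ell$ nonzero entries. Let $G_0$ be the Gram matrix after $\ell$ Grover iterations. By Proposition 2.2(b,c,e), step 2 leads in $\ell$ queries to

$$P\circ G_0+\operatorname{diag}(\kappa_c)=[P\circ G_0]_{\mathbf 1}.$$

Let $G_1=\mathbb E_bG^b$. Propositions 5.2 and 6.2 give an arrow from $[G_0]_{\mathbf 1+\kappa}$ to $[G_1]_{\mathbf 1+\kappa}$. For any $G$,

$$P\circ[G]_{\mathbf 1+\kappa}+\operatorname{diag}(\kappa_c^2)=[P\circ G]_{\mathbf 1}.$$

So by Proposition 2.2(b,c), steps 1–3 together give

$$J\xrightarrow{\,T+4L+9\,}[P\circ G_1]_{\mathbf 1}.$$

Let $|\phi_c\rangle$ be a family with Gram matrix $P$, and let $|\psi_c^b\rangle$ be the final state in branch $b$. After an isometry, the state of the algorithm is

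$$\Big(|\phi_c\rangle\otimes\sum_b\sqrt{\Pr[b]}\,|b\rangle|\psi_c^b\rangle\Big)\;\oplus\;\sqrt{1-P_{cc}(G_1)_{cc}}\;|c\rangle ,$$

whose second summand is the reservoir. There are three kinds of target.

- If $c$ is wild and not slow, its unmarked amplitude $d_c$ iterations after the second reset is $z_c(\cos2d_c\omega_c-\lambda_c\sin2d_c\omega_c)=0$. The reset at that moment makes $|\psi_c^b\rangle=0$, so the reservoir has weight 1.
- If $c$ is slow, then $\|\psi^b_c\|^2\le\cos^2H\varphi_c\le\cos^2\alpha=1-p$, by (6.3). The reservoir has weight at least $p$.
- If $c$ is tame, it undergoes exactly $T$ undisturbed iterations in every branch. Step 4 outputs it with probability $p$, or with probability 1 if it is the zero function.

Thus Catalyzed Search succeeds, using $T+4L+10\le f(\mathcal C)+4L+12$ queries.

Now choose $N_0$, depending only on $p$, so that all our assumptions of largeness hold for $N\ge N_0$, and so that for these $N$

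$$A\sqrt N<N,\qquad k_0+\frac\alpha2(A\sqrt N)^{1/2}\le\frac\alpha2\sqrt{3N/4}. \tag{6.6}$$

Put $K_p=\max\{N_0,k_0+4L+12\}$. We prove $Q_p(\mathcal C)\le f(\mathcal C)+K_p$ by induction on $N$.

If $N<N_0$, then $N-1$ classical queries suffice. If $\mathcal C$ is reducible, run the reducing procedure and apply the induction hypothesis to the concepts not excluded. The target is always among them, and (4.1) pays for the queries.

Otherwise, query $x_1,\dots,x_{k_0}$. If some answer is 1, then fewer than $A\sqrt N$ candidates remain, and the induction hypothesis and (6.6) give the bound. If every answer is 0, the target lies in $\mathcal C^*$, and Catalyzed Search finishes within a total of $f(\mathcal C)+k_0+4L+12$ queries. ∎

## 7. The hardest classes

Grover's class has $g=N$, so the two sides of Theorem 6.3 combine to give the comparison we were looking for.

**Corollary 7.1.** *Every class $\mathcal C$ of $N$ Boolean concepts satisfies $Q_p(\mathcal C)\le Q_p(\mathcal G_N)+K_p+1$. In particular,*

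$$\max_{|\mathcal C|=N}Q_1(\mathcal C)=\frac\pi4\sqrt N+O(1).$$

The theorem also determines how much easier than Grover's a given class is, up to a constant factor and an additive constant.

**Corollary 7.2.** *Every class of $N$ Boolean concepts satisfies*

$$\frac\alpha{16}\cdot\frac{N-g}{\sqrt N}-K_p\;\le\;\frac\alpha2\sqrt N-Q_p(\mathcal C)\;\le\;\frac\alpha2\cdot\frac{N-g}{\sqrt N}+1 .$$

*Hence, for fixed $p$, a family of classes comes within $O(1)$ queries of the maximum if and only if deleting $O(\sqrt N)$ concepts makes each class unstructured.*

*Proof.* Use $\sqrt N-\sqrt\nu\ge(N-g)/(8\sqrt N)$ and $\sqrt N-\sqrt g\le(N-g)/\sqrt N$ in Theorem 6.3. ∎

One might hope to remove the additive constant from Corollary 7.1, at least for large $N$. This is impossible. Let $\mathcal Z_N$ consist of $\mathcal G_{N-1}$ together with the zero function.

**Proposition 7.3.** *For infinitely many $N$, $Q_1(\mathcal Z_N)>Q_1(\mathcal G_N)$.*

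*Proof.* We use the angle argument of [4]. Let $n=N-1$ and $\sin\vartheta=1/\sqrt n$. At any stage of an algorithm, let $|\psi_a\rangle$ be its state for the target $\delta_a$, and let $|\psi\rangle$ be its state for the zero function. Form the unit vectors

$$\Psi=n^{-1/2}\bigoplus_a|\psi_a\rangle,\qquad\Phi=n^{-1/2}\bigoplus_a|\psi\rangle .$$

A query fixes $\Phi$ and applies $U=\bigoplus_aU_{\delta_a}$ to $\Psi$. Since $\langle\Phi,U\Phi\rangle\ge1-2/n=\cos2\vartheta$, the triangle inequality shows that the angle $\arccos\operatorname{Re}\langle\Phi,\Psi\rangle$ grows by at most $2\vartheta$ per query. An algorithm without error takes this angle from 0 to $\pi/2$. So $Q_1(\mathcal Z_N)\ge\pi/(4\vartheta)$.

For an integer $q\ge2$, take $N=\lfloor\csc^2\frac\pi{4q+2}\rfloor$. Exact Search gives $Q_1(\mathcal G_N)\le q$. The inequalities $x^{-2}\le\csc^2x\le x^{-2}+1$ on $(0,\pi/2]$ give

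$$N-1>\Big(\frac{4q+2}\pi\Big)^2-2\ge\Big(\frac{4q}\pi\Big)^2+1\ge\csc^2\frac\pi{4q}.$$

Thus $\vartheta<\pi/(4q)$, and $Q_1(\mathcal Z_N)>q$. ∎

Finally, consider the classes with group symmetry studied in [5]. Let $X$ be an abelian group of order $N$, and let $\mathcal C$ consist of the translates, assumed distinct, of one function $\phi:X\to\mathbb Z_2$. After complementing if necessary, $\phi$ takes the value 1 at $d\le N/2$ points. The case $d=1$ is Grover's.

For $X=\mathbb Z_2^n$ this is the Boolean hidden shift problem. Childs, Kothari, Ozols and Roetteler [15] proved the bounded-error upper bound $\frac\pi4\sqrt{N/d}+O(\sqrt d)$, which does not separate delta functions from all the others when $d$ is proportional to $N$. Using Theorem 6.3 in the second step of their algorithm does separate them.

**Corollary 7.4.** *For such a class, $Q_1(\mathcal C)\le\frac\pi4\big(\sqrt{N/d}+\sqrt d\big)+O(1)$. Unless $d=1$, therefore,*

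$$Q_1(\mathcal C)\le\frac\pi4\sqrt{N/2}+O(1).$$

*For $X=\mathbb Z_N$ with $N\ge6$ even, this bound is attained up to $O(1)$, both with $d=2$ and with $d=N/2-1$.*

*Proof.* Exact Search finds a point at which the target is 1. This leaves $d$ candidates, to which we apply Theorem 6.3. On $2\le d\le N/2$, the function $\sqrt{N/d}+\sqrt d$ is largest at the endpoints, where it equals $\sqrt{N/2}+\sqrt2$.

For the last claim, let $\phi$ be the indicator of $\{0,1\}$, or of the nonzero even residues. In either case the even translates form an unstructured subclass of size $N/2$, and Proposition 2.1 applies. ∎

## 8. Conclusion

We have shown that, at each fixed success probability, no class of $N$ Boolean concepts needs more than a bounded number of membership queries beyond those needed for Grover's problem. The classes that come this close to the maximum are unstructured apart from $O(\sqrt N)$ concepts. Among classes of translates, every class other than Grover's and its complement is asymptotically easier to learn without error by a factor of at least $\sqrt2$.

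It was observed in [5] that an equivalence oracle lets one run Grover's algorithm on any concept class. Theorem 6.3 says that a membership oracle can always match that performance, up to an additive constant. Our construction says nothing about computational complexity, since the isometries between queries are specified only by Gram matrices. The constant it yields is also enormous, and it grows as $p\to0$. We expect that both defects of the constant can be repaired.

**Conjecture 1.** For all sufficiently large $N$, every class of $N$ Boolean concepts satisfies $Q_1(\mathcal C)\le Q_1(\mathcal G_N)+1$.

By Proposition 7.3, this would be best possible.

**Conjecture 2.** The constant $K_p$ in Theorem 6.3 can be chosen independently of $p$.

This would extend the comparison with Grover's problem to learners who make only $o(\sqrt N)$ queries.
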